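\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[numbers,compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rms}{rms}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\htheta}{\hat\theta}

\title{Bounding the Posterior Fr\'echet Variance of Generative Models\\ via Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a model predicts a whole distribution, its uncertainty can be measured by the Fr\'echet variance of the prediction in Wasserstein space. Ryu, Cho and Lopez bounded this variance, under a Gaussian parameter posterior, by a trace formula in the Jacobian of the transport map. They also showed that the bound is tight to leading order for monotone maps on the line. We give a simpler proof of both statements, with the same hypotheses and the same constant. The main idea is to pair each parameter draw with its reflection through the posterior mean. The two draws have the same law, and no reference distribution can be close to both of their predictions. Tightness then follows from the triangle inequality and the same Taylor estimate that gives the upper bound. The proof uses no barycenter, quantile function or cross-term estimate.
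\end{abstract}

\section{Introduction}

Linearizing a model around its fitted parameters is a long-established way to estimate the variance of a prediction. It underlies the delta method in statistics~\citep{doob} and the error bars of Bayesian neural networks~\citep{mackay}. For a generative model, the prediction is a probability measure, and the corresponding notion of spread is the Fr\'echet variance~\citep{frechet} for the Wasserstein distance. This variance is defined by a minimization over measures, whose solution, the Wasserstein barycenter~\citep{agueh}, is rarely explicit.

We study the linearization theorem of Ryu, Cho and Lopez~\citep[Theorem~1]{ryu}, on which they base their transport Neural Tangent Kernel. It bounds the posterior Fr\'echet variance by $\Tr(G\Sigma)+O(\|\Sigma\|_\op^{3/2})$, where $\Sigma$ is the posterior covariance and $G$ is the Gram matrix of the parameter Jacobian. For monotone maps in dimension one, it states that the leading term is exact.

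Their proof, the only earlier one we know of, treats the two claims separately. For the upper bound, it expands a squared displacement into three terms and estimates each, with two applications of Cauchy--Schwarz for the cross term. For tightness, it passes to quantile functions, identifies the barycenter, writes the Fr\'echet variance as an integral of scalar variances (see also~\citep{petersen}), and runs the expansion again at each quantile level.

We show that the minimization over measures never has to be solved. A posterior draw $\htheta+\xi$ and its reflection $\htheta-\xi$ have the same law, so the square root of the Fr\'echet variance is at least half the root mean square distance between their predictions. It is also at most the root mean square distance from one of them to the prediction at $\htheta$. For monotone maps on the line, this half-diameter and this radius agree to first order. Working with distances, and squaring only at the end, also removes the three-term expansion.

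We keep three ingredients of~\citep{ryu}: the choice of reference measure for the upper bound, the synchronized coupling, and the Taylor estimate. Bounding a Fr\'echet variance from below by the distance between two \emph{independent} draws is standard (see, e.g., \citep[Lemma~2.3]{schotz}) and resembles Le Cam's two-point method~\citep{lecam}, but here it would lose a factor of two. Using an antithetic pair, a device from Monte Carlo integration~\citep{hammersley}, removes that loss.

We first fix notation and recall the facts we need about the Wasserstein distance (Section~\ref{sec:background}). We then state the theorem, explain the reflection argument, and examine the role of monotonicity (Section~\ref{sec:reflection}). Appendix~\ref{app:proofs} contains the complete proofs.

\section{Background}
\label{sec:background}

\subsection{Transport-Based Generative Models}
\label{sec:models}

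Let $\nu$ be a probability measure on $\Y\subseteq\R^d$. For a parameter $\theta\in\R^p$ and an input $x$, the model specifies a measurable map $T_\theta(x):\Y\to\Y$ and predicts the pushforward $\mu_\theta(x)=T_\theta(x)_\#\nu$. Every statement below concerns one arbitrary input, so we omit $x$, and all constants may depend on it. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

\paragraph{Posterior Fr\'echet variance} Predictions are taken to lie in the set $\mathcal P_2(\Y)$ of probability measures with finite second moment, as is implicit in~\citep{ryu}. For a random parameter $\theta$ drawn from the posterior, define
\begin{equation}
V_F=\inf_{\rho\in\mathcal P_2(\Y)}\E\big[W_2^2(\mu_\theta,\rho)\big].
\label{eq:VF}
\end{equation}

\paragraph{Parameter sensitivity} Let $\htheta$ be the posterior mean, and set
\begin{equation*}
J(y)=D_\theta T_{\htheta}(y),\qquad
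G=\int J(y)^\top J(y)\,d\nu(y),\qquad
\kappa(y)=\sup_{\theta\in\R^p}\|D^2_\theta T_\theta(y)\|_\op .
\end{equation*}
In particular, $\|Jh\|_\nu^2=h^\top Gh$ for every $h\in\R^p$.

\subsection{Wasserstein Distance and Synchronized Couplings}

The quantity $W_2^2(\alpha,\beta)$ is the infimum of $\E|U-V|^2$ over all couplings, that is, all pairs with $U\sim\alpha$ and $V\sim\beta$. The function $W_2$ is a metric on $\mathcal P_2(\Y)$~\citep[Theorem~7.3]{villani}. If $Y\sim\nu$ and $f,g\in L^2(\nu)$, the \emph{synchronized coupling} $(f(Y),g(Y))$ is one such pair, so
\begin{equation}
W_2(f_\#\nu,g_\#\nu)\le\|f-g\|_\nu .
\label{eq:sync}
\end{equation}
On the line, this coupling is optimal for maps that are monotone in the same direction.

\begin{restatable}[Monotone pairs]{lemma}{monotonepairs}
\label{lem:monotone}
If $d=1$ and $f,g\in L^2(\nu)$ are both nondecreasing or both nonincreasing, then equality holds in~\eqref{eq:sync}.
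\end{restatable}

This is the classical optimality of monotone transport~\citep{dallaglio}, \citep[Theorem~2.18]{villani}, which~\citep{ryu} also uses, in quantile form. Appendix~\ref{app:monotone} recalls its short proof.

\section{Reflection Bounds for the Posterior Fr\'echet Variance}
\label{sec:reflection}

\subsection{Upper bound and tightness}

The following is Theorem~1 of~\citep{ryu}, with the constant obtained in their proof. Part~(ii) is their tightness claim, in the form $V_F=\Tr(G\Sigma)+O(\|\Sigma\|_\op^{3/2})$ in which they prove it.

\begin{restatable}[Linearization of the posterior Fr\'echet variance]{theorem}{maintheorem}
\label{thm:main}
Suppose that $\theta\mapsto T_\theta(y)$ is $C^2$ on $\R^p$ for $\nu$-almost every $y$, and that $J$ and $\kappa$ belong to $L^2(\nu)$. Put $K=\|\kappa\|_\nu$ and
\[
C=\sqrt3\,pK\sqrt{\Tr G}+\tfrac34\,p^2K^2 .
\]
For every posterior $\mathcal N(\htheta,\Sigma)$ with $\Sigma$ positive definite and $\|\Sigma\|_\op<1$, the following hold.
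\begin{enumerate}
\item[(i)] $V_F\le\Tr(G\Sigma)+C\|\Sigma\|_\op^{3/2}$.
\item[(ii)] If $d=1$ and the maps $T_\theta$ are all nondecreasing or all nonincreasing, then
\[
\big|V_F-\Tr(G\Sigma)\big|\le C\|\Sigma\|_\op^{3/2}.
\]
\end{enumerate}
\end{restatable}

Appendix~\ref{app:main} gives the proof. To see the idea, write $\theta=\htheta+\xi$ and let $\rms(Z)=(\E Z^2)^{1/2}$ denote the root mean square. Symmetry of $\xi$ and the triangle inequality give
\begin{equation*}
\underbrace{\tfrac12\rms W_2\big(\mu_{\htheta+\xi},\mu_{\htheta-\xi}\big)}_{\text{half-diameter}}
\;\le\;\sqrt{V_F}\;\le\;
\underbrace{\rms W_2\big(\mu_{\htheta+\xi},\mu_{\htheta}\big)}_{\text{radius}} .
\end{equation*}
To first order, the maps on the right differ by $J\xi$ and those on the left by $2J\xi$. When synchronized couplings are optimal, both sides therefore have the leading term $\rms\|J\xi\|_\nu=\sqrt{\Tr(G\Sigma)}$.

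\subsection{The role of monotonicity}

The tightness proof in~\citep{ryu} treats nondecreasing maps, which part~(ii) covers. The word ``monotone'' in their statement could also be read as allowing the direction to vary with $\theta$. The same argument settles that reading.

\begin{restatable}[Varying direction]{prop}{varyingdirection}
\label{prop:direction}
Under the hypotheses of Theorem~\ref{thm:main}, let $d=1$ and let each $T_\theta$ be monotone, in a direction that may depend on $\theta$. If $\mu_{\htheta}$ is not a Dirac mass, then the conclusion of~(ii) holds with a possibly larger constant, independent of $\Sigma$. If $\mu_{\htheta}$ is a Dirac mass, the bound in~(i) need not be tight to leading order.
\end{restatable}

This is proved in Appendix~\ref{app:direction}. It is not needed for Theorem~\ref{thm:main}.

\section{Discussion}

We obtained both parts of Theorem~\ref{thm:main} from one Taylor estimate, applied at $\htheta+\xi$ for the upper bound and at $\htheta\pm\xi$ for the lower bound. The Gaussian assumption enters only through symmetry about $\htheta$ and a bound on fourth moments.

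The dimension enters only through optimality of the synchronized coupling between $\mu_{\htheta+h}$ and $\mu_{\htheta-h}$. Part~(ii) therefore holds in any dimension in which these couplings are optimal. One example, for arbitrary $\nu$, is given by maps that act on each coordinate separately through a nondecreasing function. Indeed, the cost of a coupling is a sum over coordinates, and Lemma~\ref{lem:monotone} applies to each term. \citet{boissard} compute barycenters for families of this type. For general maps with $d>1$, synchronized couplings need not be optimal, and we claim only the upper bound.

\appendix

\section*{Supplementary Materials}

\begin{itemize}
\item Appendix~\ref{app:main}: the proof of Theorem~\ref{thm:main}.
\item Appendix~\ref{app:monotone}: the classical proof of Lemma~\ref{lem:monotone}.
\item Appendix~\ref{app:direction}: the proof of Proposition~\ref{prop:direction}.
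\end{itemize}

\section{Theory of the Reflection Bounds}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\maintheorem*

\begin{proof}
Write $\theta=\htheta+\xi$ with $\xi\sim\mathcal N(0,\Sigma)$, and set
\[
s=\rms\|J\xi\|_\nu=\sqrt{\Tr(G\Sigma)},\qquad
\varepsilon=\rms\big(\tfrac K2|\xi|^2\big).
\]
For $h\in\R^p$, Taylor's formula gives $|T_{\htheta+h}(y)-T_{\htheta}(y)-J(y)h|\le\frac12\kappa(y)|h|^2$ for $\nu$-almost every $y$. Hence\footnote{The pointwise bound and dominated convergence also show that $\theta\mapsto T_\theta$ is continuous into $L^2(\nu)$. By~\eqref{eq:sync}, all the distances below are then continuous, hence measurable, functions of $\xi$.}
\begin{equation}
\|T_{\htheta+h}-T_{\htheta}-Jh\|_\nu\le\tfrac K2|h|^2 .
\label{eq:taylor}
\end{equation}

\paragraph{Step 1: Upper bound.}
By~\eqref{eq:sync} and~\eqref{eq:taylor}, $W_2(\mu_{\htheta+\xi},\mu_{\htheta})\le\|J\xi\|_\nu+\frac K2|\xi|^2$. Choose $\rho=\mu_{\htheta}$ in~\eqref{eq:VF}. Since $\rms$ is a norm,
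\begin{equation*}
\sqrt{V_F}\le s+\varepsilon .
\end{equation*}

\paragraph{Step 2: Lower bound, in case (ii).}
Fix any $\rho\in\mathcal P_2(\Y)$. Use~\eqref{eq:taylor} at $h$ and at $-h$, then Lemma~\ref{lem:monotone}, then the triangle inequality:
\begin{equation}
\begin{aligned}
2\|Jh\|_\nu
&\le\|T_{\htheta+h}-T_{\htheta-h}\|_\nu+K|h|^2\\
&=W_2(\mu_{\htheta+h},\mu_{\htheta-h})+K|h|^2\\
&\le W_2(\mu_{\htheta+h},\rho)+W_2(\mu_{\htheta-h},\rho)+K|h|^2 .
\end{aligned}
\label{eq:reflect}
\end{equation}
Put $h=\xi$ and take root mean squares. As $\xi$ and $-\xi$ have the same law, we get $2s\le2\rms W_2(\mu_\theta,\rho)+2\varepsilon$. The infimum over $\rho$ gives
\begin{equation*}
\sqrt{V_F}\ge s-\varepsilon .
\end{equation*}

\paragraph{Step 3: Squaring.}
Step~1 gives $V_F-s^2\le\varepsilon(2s+\varepsilon)$. In case~(ii), Steps~1 and~2 together give
\[
|V_F-s^2|=\big|\sqrt{V_F}-s\big|\,\big(\sqrt{V_F}+s\big)\le\varepsilon(2s+\varepsilon).
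\]
Finally, $s\le\sqrt{\Tr G}\,\|\Sigma\|_\op^{1/2}$ and
\[
\varepsilon\le\tfrac K2\sum_{i=1}^p\rms(\xi_i^2)=\tfrac{\sqrt3}{2}K\Tr\Sigma\le\tfrac{\sqrt3}{2}pK\|\Sigma\|_\op .
\]
Since $\|\Sigma\|_\op<1$, it follows that $\varepsilon(2s+\varepsilon)\le C\|\Sigma\|_\op^{3/2}$, which proves (i) and (ii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:monotone}}
\label{app:monotone}

\monotonepairs*

\begin{proof}
For real $u\le v$, the triangle $\{(a,b):u\le a<b<v\}$ has area $(v-u)^2/2$. By Tonelli's theorem, every coupling $(U,V)$ of $f_\#\nu$ and $g_\#\nu$ therefore satisfies
\[
\E(U-V)^2=2\iint_{a<b}\big[\mathbb P(U\le a,\,V>b)+\mathbb P(V\le a,\,U>b)\big]\,da\,db .
\]
The first probability is at least $\max\{0,\mathbb P(U\le a)-\mathbb P(V\le b)\}$, which depends only on the marginals. Equality holds when one of the events $\{U\le a\}$ and $\{V\le b\}$ contains the other. This is the case for the synchronized coupling, because $\{f\le a\}$ and $\{g\le b\}$ are both initial segments of $\Y$ or both final segments. The same reasoning applies to the second probability, so the synchronized coupling minimizes the integrand at every $(a,b)$.
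\end{proof}

\subsection{Proof of Proposition~\ref{prop:direction}}
\label{app:direction}

\varyingdirection*

\begin{proof}
Suppose that $\mu_{\htheta}$ is not a Dirac mass. Then there are points $y_1<y_2$, at which $\theta\mapsto T_\theta(y_i)$ is continuous, with $T_{\htheta}(y_1)\ne T_{\htheta}(y_2)$. For some $r>0$, the difference $T_\theta(y_2)-T_\theta(y_1)$ keeps its strict sign on the ball $|\theta-\htheta|<r$, so all maps in that ball are monotone in the same direction.

Replace $K$ by $K'=\max\{K,\,2\sqrt{\Tr G}/r\}$. The inequality between the first and last members of~\eqref{eq:reflect} holds for $|h|<r$ as before. It also holds for $|h|\ge r$, because then $2\|Jh\|_\nu\le2\sqrt{\Tr G}\,|h|\le K'|h|^2$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.

For the last claim, take $p=1$, $\Y=\R$, $\nu=\mathcal N(0,1)$, $T_\theta(y)=\theta y$, $\htheta=0$ and $\Sigma=\sigma^2$. Then $\mu_{\htheta}$ is a Dirac mass and $\Tr(G\Sigma)=\sigma^2$. By symmetry of $\nu$, the measure $\mu_\theta$ is also the pushforward of $\nu$ under $y\mapsto|\theta|y$. With $m=\E|\theta|=\sigma\sqrt{2/\pi}$ and $\rho=\mathcal N(0,m^2)$, inequality~\eqref{eq:sync} gives
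\[
V_F\le\E\big(|\theta|-m\big)^2=\big(1-\tfrac2\pi\big)\sigma^2 . \qedhere
\]
\end{proof}

\end{document}
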